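\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\ind{\mathbf{1}}
\newcommand\Family{\mathcal{F}}

\title{\bf Dependence structures for which the empirical AUC is proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Rank-sum scoring functions, such as the empirical area under the curve
  (AUC), can reward a forecaster for misranking dependent binary outcomes.
  We determine all pairs of a rank-sum function and a dependence structure
  for which the function is strictly proper whatever the marginal
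  probabilities, assuming only that no outcome implies another. Either the
  function is equivalent to the Wilcoxon--Mann--Whitney statistic on the
  possible outcomes, or the dependence is exchangeable. For positive
  distributions the dichotomy extends beyond rank-sum functions, to scores
  such as average precision. We also obtain classifications for copula models
  and Bayesian regression. In answer to a question of Byrne, no positive bound
  on correlation makes the AUC proper, and we give sharp bounds on how far it
  can fail.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forecasts for a batch of binary outcomes are often judged only by the order in
which they place the outcomes, most commonly through the empirical \emph{area
  under the curve} (AUC). A score that serves as a reward ought to be
\emph{proper}: forecasters should not expect to gain by departing from the
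order of their own marginal probabilities. For the AUC, this depends on how
they believe the outcomes to be related.

\citet{byrne2016} studied the matter for the class of \emph{rank-sum} scoring
functions (section~\ref{sec:rank}). His main theorem reduces propriety to a
comparison of two orderings, to be made separately at every distribution under
consideration. He deduced that the Wilcoxon--Mann--Whitney statistic is always
proper, and that the AUC is proper for independent outcomes, for outcomes with
a known total, and for mixtures of these that share one ordering. Since his
counter-examples involve strong dependence, he asked whether a bound on
correlation, or on another measure of dependence, would suffice.

Related results come from the study of ranking losses.
\citet{dembczynski2012} identified the optimal forecast for weighted pairwise
losses, and \citet{wydmuch2018} showed that normalising by the number of
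positive outcomes preserves the marginal order under independence.
\citet{calauzenes2020} characterised the losses for which sorting by an
expected utility is optimal under every distribution, and \citet{prati2026}
contrast unnormalised positional scores with normalised ones, which need not
be proper. We know of no earlier description of the forms of dependence under
which a normalised score is proper.

Our main result (section~\ref{sec:main}) gives such a description, for all
rank-sum functions at once. We hold the odds ratios of the distribution fixed
and let the marginals vary (section~\ref{sec:dependence}). Provided that no
outcome implies another, Byrne's criterion then has exactly two kinds of
solution. For the AUC, one slightly extends the case of a known total, and the
other consists of exchangeable dependence of any strength. Exchangeability is
again decisive if a latent copula is held fixed
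(section~\ref{sec:copula}). In Bayesian logistic regression with two or more
covariates, the only posterior densities that keep the AUC proper are
symmetric ones, under which every forecast probability is $1/2$
(section~\ref{sec:regression}).

Section~\ref{sec:general} removes the restriction to rank-sum functions, and
section~\ref{sec:bounds} determines what bounds on dependence can still
guarantee. Some remaining questions are collected in
section~\ref{sec:discussion}.

\section{Scoring of dependent binary outcomes}
\label{sec:scoring}

\subsection{Rank scoring}
\label{sec:rank}

We work in the framework of \citet{byrne2016}, whose results we cite by their
numbers in the arXiv version. Let $n \ge 3$, let $I = \{1,\ldots,n\}$, and let
$Y \in \{0,1\}^n$ have distribution $P$ with marginals $p_i = \E_P[Y_i]$.
Write $n_1(y) = \sum_i y_i$, and call $y$ \emph{mixed} if $0 < n_1(y) < n$.

A forecast is a total preorder $\precsim$ on $I$, with strict part $\prec$.
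The honest forecasts form the set
\begin{equation*}
  R^*(P) = \{ \precsim \;:\; p_i < p_j \text{ implies } i \prec j \}.
\end{equation*}
A scoring function $s(y,\precsim)$ is \emph{$R^*$-proper} for a family
$\Family$ if, for each $P \in \Family$, every member of $R^*(P)$ maximises
$\E_P[s(Y,\precsim)]$. It is \emph{strictly} so if there are no other
maximisers.

The \emph{rank-sum} scoring functions are
\begin{equation*}
  s(y,\precsim) = g(y) + \sum_{i=1}^n \sigma_i(y) \rho_i(\precsim),
  \qquad
  \rho_i(\precsim) = \#\{j : j \prec i\} - \#\{j : i \prec j\}.
\end{equation*}
Since $\sum_i \rho_i = 0$, adding one function $b(y)$ to all the $\sigma_i$
leaves $s$ unchanged. The Wilcoxon--Mann--Whitney statistic has
$\sigma_i(y) = y_i/2$, while
\begin{equation}
  \label{eq:auc}
  \auc(y,\precsim)
  = \tfrac12 + \tfrac12 \sum_{i} \alpha_i(y) \rho_i(\precsim)
  = \tfrac12 + \tfrac12 \sum_{j \prec i} \bigl(\alpha_i(y) - \alpha_j(y)\bigr).
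\end{equation}
Here $\alpha_i(y) = y_i\, w_A(n_1(y))$, with $w_A(m) = 1/\{m(n-m)\}$ for
$0<m<n$ and $w_A(0) = w_A(n) = 0$.

By \citet[Lemma 1]{byrne2016}, the maximisers of
$\sum_i v_i \rho_i(\precsim)$ are the preorders in which $v_i < v_j$ implies
$i \prec j$. A rank-sum function is therefore strictly $R^*$-proper exactly
when
\begin{equation}
  \label{eq:criterion}
  \sgn \E_P[\sigma_i(Y) - \sigma_j(Y)] = \sgn (p_i - p_j)
  \quad \text{for all $i,j$ and all $P \in \Family$}.
\end{equation}
This is his main result (Theorem 3 there), except that his wording allows
$\E_P[\sigma(Y)]$ to separate a tied pair, which the definition of propriety
excludes. Our Theorem~\ref{thm:main} holds under either reading, because its
necessity part uses \eqref{eq:criterion} only for untied pairs.

\subsection{Dependence structures}
\label{sec:dependence}

The classical way to change the marginals of a contingency table while
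retaining its association is to rescale its rows and columns
\citep{yule1912,geenens2020}.

\begin{definition}
  For $\lambda \in (0,\infty)^n$, the \emph{reweighting} of $P$ by $\lambda$ is
  \begin{equation*}
    P^\lambda(y) = \frac{P(y) \lambda^y}{Z(\lambda)},
    \qquad \lambda^y = \prod_i \lambda_i^{y_i},
    \qquad Z(\lambda) = \sum_y P(y) \lambda^y .
  \end{equation*}
  We write $\E_\lambda$ for its expectation and $p_i(\lambda)$ for its
  marginals.
\end{definition}

Reweighting preserves the support and all conditional odds ratios. It is also
the Bayesian update after receiving separate, conditionally independent
evidence on each outcome. Graphical models, and all log-linear models with
free main effects, are closed under it. If $P$ is \emph{positive}, meaning
that it has full support, then every $p \in (0,1)^n$ equals $p(\lambda)$ for
some $\lambda$. Indeed, $\log Z(e^\theta) - \theta \cdot p$ tends to infinity
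with $|\theta|$, and its gradient vanishes at the minimum.

\begin{definition}
  A distribution $P$ is \emph{non-degenerate} if $P[Y_i > Y_j] > 0$ for all
  $i \ne j$. It is \emph{quasi-symmetric} if it is a reweighting of an
  exchangeable distribution, that is, if
  $P(y) = \gamma(n_1(y))\, \beta^y$ for some $\gamma \ge 0$ and
  $\beta \in (0,\infty)^n$.
\end{definition}

Non-degeneracy says that no outcome implies another. Quasi-symmetric
distributions are also known as extended Rasch models \citep{tjur1982}.

For $i \ne j$, define the polynomial
\begin{equation*}
  a_{ij}(\lambda) = \sum_{y:\, y_i = 1,\, y_j = 0} P(y) \prod_{l \ne i,j}
  \lambda_l^{y_l},
\end{equation*}
so that
\begin{equation}
  \label{eq:D}
  Z(\lambda) \{ p_i(\lambda) - p_j(\lambda) \}
  = \lambda_i a_{ij} - \lambda_j a_{ji} .
\end{equation}
When $a_{ij}$ and $a_{ji}$ are both non-zero, put
\begin{equation*}
  r_{ij} = a_{ij}/a_{ji},
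  \qquad
  U_{ij} = \{ l \ne i,j : r_{ij} \text{ does not depend on } \lambda_l \}.
\end{equation*}

\begin{proposition}
  \label{prop:qs}
  A non-degenerate $P$ is quasi-symmetric if and only if every $r_{ij}$ is
  constant, that is, $U_{ij} = I \setminus \{i,j\}$ for all $i \ne j$.
\end{proposition}
\begin{proof}
  Quasi-symmetry gives $r_{ij} = \beta_i/\beta_j$. Conversely, take
  $\beta_1 = 1$ and $\beta_i = r_{i1}$. Comparing coefficients in
  $a_{i1} = \beta_i a_{1i}$ shows that $P(y)/\beta^y$ is invariant under the
  transpositions $(1\ i)$, and these generate all permutations.
\end{proof}

\begin{proposition}
  \label{prop:split}
  Under any $P^\lambda$, the set $U_{ij}$ is the largest
  $U \subseteq I \setminus \{i,j\}$ such that, given $Y_i \ne Y_j$, the
  subvector $Y_U$ is independent of $Y_{I \setminus U}$.
\end{proposition}
\begin{proof}
  Write
  \begin{equation}
    \label{eq:gcd}
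    a_{ij} = c\, a'_{ij}, \qquad a_{ji} = c\, a'_{ji},
  \end{equation}
  with $a'_{ij}$ and $a'_{ji}$ coprime. The variables occurring in $a'_{ij}$
  or $a'_{ji}$ are those on which $r_{ij}$ depends. The left-hand sides have
  degree at most one in each variable, so $c$ involves only variables indexed
  by $U_{ij}$. On $\{y_i \ne y_j\}$, the probabilities $P(y)$ are the
  coefficients of $c \cdot (\lambda_i a'_{ij} + \lambda_j a'_{ji})$. They
  therefore factorise as required, and reweighting preserves the
  factorisation. Conversely, if $U$ has the independence property, the
  variables it indexes enter $a_{ij}$ and $a_{ji}$ only through a common
  factor, which cancels from $r_{ij}$.
\end{proof}

\section{Rank-sum scoring functions}
\label{sec:rank-sum}

\subsection{Propriety for fixed odds ratios}
\label{sec:main}

The classification rests on two lemmas. The first extracts an algebraic
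constraint from the behaviour of a score near a tie.

\begin{lemma}
  \label{lem:tie}
  Suppose that $a_{ij}, a_{ji} \ne 0$, and let $\Delta : \{0,1\}^n \to \R$. If
  \begin{equation*}
    \{p_i(\lambda) - p_j(\lambda)\}\, \E_\lambda[\Delta(Y)] \ge 0
  \end{equation*}
  on a neighbourhood of some point at which $p_i(\lambda) = p_j(\lambda)$,
  then for some function $h$,
  \begin{equation}
    \label{eq:form}
    \Delta(y) = (y_i - y_j)\, h(y_{U_{ij}})
    \quad \text{on the support of $P$}.
  \end{equation}
  Conversely, \eqref{eq:form} implies that for all $\lambda$,
  \begin{equation}
    \label{eq:factor}
    \E_\lambda[\Delta(Y)] = \{p_i(\lambda) - p_j(\lambda)\}\,
    \E_\lambda[h(Y_{U_{ij}}) \mid Y_i \ne Y_j].
  \end{equation}
\end{lemma}
\begin{proof}
  Collecting terms by $(y_i,y_j)$, we can write
  \begin{equation*}
    Z(\lambda)\, \E_\lambda[\Delta(Y)]
    = q_0 + \lambda_i \tilde a_{ij} - \lambda_j \tilde a_{ji}
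    + \lambda_i \lambda_j q_1,
  \end{equation*}
  where the four coefficients are polynomials of degree at most one in each
  of the other variables. By \eqref{eq:D}, the ties are the points with
  $\lambda_i = t a_{ji}$ and $\lambda_j = t a_{ij}$ for some $t > 0$. At such
  a point, $p_i - p_j$ changes sign as $\lambda_i$ varies, so by continuity
  $\E_\lambda[\Delta(Y)]$ vanishes at every tie in the given open
  neighbourhood. Hence
  \begin{equation*}
    q_0 + t (\tilde a_{ij} a_{ji} - \tilde a_{ji} a_{ij})
    + t^2 a_{ij} a_{ji} q_1 = 0
  \end{equation*}
  on a non-empty open set of $(t, (\lambda_l)_{l \ne i,j})$, and so
  identically.

  It follows that $q_0 = q_1 = 0$, which is \eqref{eq:form} for $y_i = y_j$.
  It also follows that $\tilde a_{ij} a'_{ji} = \tilde a_{ji} a'_{ij}$, in the
  notation of \eqref{eq:gcd}. By coprimality,
  $\tilde a_{ij} = \tilde c\, a'_{ij}$ and $\tilde a_{ji} = \tilde c\, a'_{ji}$
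  for a polynomial $\tilde c$. As with $c$, the bound on degrees means that
  $\tilde c$ involves only variables indexed by $U_{ij}$. Comparing
  coefficients gives \eqref{eq:form} for $y_i \ne y_j$, with $h$ the ratio of
  corresponding coefficients of $\tilde c$ and $c$.

  Finally, \eqref{eq:factor} follows from Proposition~\ref{prop:split}.
\end{proof}

The second lemma shows that the constraints from different pairs can be
reconciled in only two ways.

\begin{lemma}
  \label{lem:rigid}
  Let $P$ be non-degenerate, and let $\omega$ be a function on the mixed
  points of its support. Suppose that, for all $i \ne j$, the restriction of
  $\omega$ to $\{y_i \ne y_j\}$ depends only on $y_{U_{ij}}$. Then either
  $\omega$ is constant, or $P$ is quasi-symmetric and $\omega$ is a function
  of $n_1$.
\end{lemma}
\begin{proof}
  Define $\tilde a_{ij}$ in the same way as $a_{ij}$, with $P(y)\omega(y)$ in
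  place of $P(y)$. By the hypothesis and \eqref{eq:gcd},
  \begin{equation}
    \label{eq:phi}
    \tilde a_{ij} = \phi_{ij} a_{ij}, \qquad \tilde a_{ji} = \phi_{ij} a_{ji},
  \end{equation}
  where $\phi_{ij} = \phi_{ji}$ is a rational function of the variables
  indexed by $U_{ij}$. Call a triple of distinct indices \emph{flat} if
  $\phi_{ij} = \phi_{jk} = \phi_{ki}$ as functions.

  \emph{Step 1: if two of these three functions agree, the triple is flat.}
  Let $D_{ij} = \sum_y P(y)(y_i - y_j)\lambda^y$, a non-zero polynomial. By
  \eqref{eq:phi}, $\phi_{ij} D_{ij}$ is the same sum with $P\omega$ in place
  of $P$. Therefore
  \begin{equation*}
    D_{ij} + D_{jk} + D_{ki} = 0, \qquad
    \phi_{ij} D_{ij} + \phi_{jk} D_{jk} + \phi_{ki} D_{ki} = 0 .
  \end{equation*}
  If $\phi_{ij} = \phi_{jk}$, these give $(\phi_{ki} - \phi_{ij}) D_{ki} = 0$.

  \emph{Step 2: if $r_{ij}$ depends on $\lambda_k$, then $\{i,j,k\}$ is flat.}
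  For $S \subset \{i,j,k\}$ of size one or two, let $z_S$ be the sum of
  $P(y) \prod_{l \ne i,j,k} \lambda_l^{y_l}$ over those $y$ whose positive
  coordinates among $i,j,k$ are exactly $S$. Define $\tilde z_S$ likewise from
  $P\omega$, and put $e_S = \tilde z_S - \phi_{ij} z_S$. As $k \notin U_{ij}$,
  no $e_S$ involves $\lambda_i$, $\lambda_j$ or $\lambda_k$. We have
  \begin{equation}
    \label{eq:z}
    a_{ij} = z_i + z_{ik} \lambda_k, \qquad a_{ji} = z_j + z_{jk} \lambda_k,
  \end{equation}
  so \eqref{eq:phi} gives $e_i = e_{ik} = e_j = e_{jk} = 0$. Subtracting
  $\phi_{ij} a_{ik} a_{ki}$ from both sides of
  $\tilde a_{ik} a_{ki} = \tilde a_{ki} a_{ik}$ now leaves
  \begin{equation*}
    e_{ij} \lambda_j (z_k + z_{jk} \lambda_j) = e_k (z_i + z_{ij} \lambda_j).
  \end{equation*}
  The constant and quadratic terms in $\lambda_j$ give
  $e_k z_i = e_{ij} z_{jk} = 0$. Exchanging $i$ and $j$ gives
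  $e_k z_j = e_{ij} z_{ik} = 0$. Since $r_{ij}$ depends on $\lambda_k$,
  \eqref{eq:z} shows that $z_i, z_j$ are not both zero, and that
  $z_{ik}, z_{jk}$ are not both zero. Thus $e_k = e_{ij} = 0$. All six $e_S$
  now vanish, so the triple is flat.

  \emph{Step 3: if $\{i,j,k\}$ is not flat, then $r_{ij}$ is constant.}
  By Step 2, $r_{ij}$ is free of $\lambda_k$, so \eqref{eq:z} gives
  $z_i = r_{ij} z_j$ and $z_{ik} = r_{ij} z_{jk}$. In the same way,
  \begin{equation*}
    z_j = r_{jk} z_k, \quad z_{ij} = r_{jk} z_{ik}, \quad
    z_k = r_{ki} z_i, \quad z_{jk} = r_{ki} z_{ij}.
  \end{equation*}
  Multiplication by $r_{ij} r_{jk} r_{ki}$ thus fixes both $z_i$ and $z_{ik}$.
  These are not both zero, so $r_{ij} r_{jk} r_{ki} = 1$.

  No variable occurs in two of the three factors. Indeed, if $r_{ij}$ and
  $r_{jk}$ both depended on $\lambda_l$, then $l \notin \{i,j,k\}$, and Step 2
  would give $\phi_{ij} = \phi_{jl} = \phi_{jk}$, contradicting Step 1.
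  Functions of disjoint sets of variables with product $1$ must be constant.

  \emph{Step 4.} Suppose that some pair $\{i,j\}$ lies only in flat triples.
  Then $\phi_{ik} = \phi_{jk} = \phi_{ij}$ for all other $k$, and Step 1
  applied to $\{i,k,l\}$ gives $\phi_{kl} = \phi_{ij}$ for the remaining
  pairs. This common function involves no variable, since $\phi_{kl}$ is free
  of $\lambda_k$. By \eqref{eq:phi}, $\omega$ is constant.

  Otherwise every pair lies in a triple that is not flat, and $P$ is
  quasi-symmetric by Step 3 and Proposition~\ref{prop:qs}. The support is then
  invariant under permutations. Exchanging $y_i$ and $y_j$ does not alter
  $y_{U_{ij}}$, so it does not alter $\omega$, which is therefore a function
  of $n_1$.
\end{proof}

We can now state the classification.

\begin{theorem}
  \label{thm:main}
  Let $\Family$ be a family of non-degenerate distributions that is closed
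  under reweighting. A rank-sum scoring function is strictly $R^*$-proper for
  $\Family$ if and only if, for each $P \in \Family$, at least one of the
  following holds on the support of $P$, for some function $b$:
  \begin{enumerate}
  \item[(i)] $\sigma_i(y) = b(y) + \kappa y_i$ for all $i$, with a constant
    $\kappa > 0$;
  \item[(ii)] $P$ is quasi-symmetric and
    $\sigma_i(y) = b(y) + w(n_1(y))\, y_i$ for all $i$, where $w \ge 0$ and
    $w(n_1(y)) > 0$ for some mixed $y$ in the support.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume \eqref{eq:criterion}, and fix $P \in \Family$. Every pair is tied
  under some reweighting, by \eqref{eq:D}, so Lemma~\ref{lem:tie} applies to
  each $\Delta = \sigma_i - \sigma_j$. In particular
  $\sigma_i(y) = \sigma_j(y)$ at support points with $y_i = y_j$. Hence
  $\sigma_i(y) = b(y) + \omega(y) y_i$, where $\omega(y)$ is determined if $y$
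  is mixed and can be chosen freely otherwise. By \eqref{eq:form}, $\omega$
  satisfies the hypothesis of Lemma~\ref{lem:rigid}. This gives (i) or (ii),
  apart from the sign conditions.

  For these, let $y$ be a mixed support point, with $y_i > y_j$, and put
  $\lambda_l = t^{2y_l - 1}$. As $t \to \infty$, $P^\lambda$ converges to the
  point mass at $y$. Eventually $p_i(\lambda) > p_j(\lambda)$, and so
  $\E_\lambda[\sigma_i(Y) - \sigma_j(Y)] > 0$. This shows that $\omega$ is not
  identically zero on mixed points, and in the limit that $\omega(y) \ge 0$.

  Conversely, (i) gives \eqref{eq:criterion} at once. Under (ii) we have
  $U_{ij} = I \setminus \{i,j\}$, and $\sigma_i - \sigma_j$ has the form
  \eqref{eq:form} with $h = w(1 + \sum_{l \ne i,j} y_l)$. The support is
  invariant under permutations, so it contains a point with $y_i \ne y_j$ and
  $h > 0$. The conditional expectation in \eqref{eq:factor} is thus positive.
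\end{proof}

Case (i) says that, on the outcomes that can occur, $s$ is a positive multiple
of the Wilcoxon--Mann--Whitney statistic plus a term that the forecaster
cannot influence. Any other rank-sum function needs exchangeable dependence.
Moreover, Lemma~\ref{lem:tie} is local, so a failure of propriety can be seen
without leaving a small neighbourhood of a tie.

\begin{theorem}
  \label{thm:auc}
  The AUC is strictly $R^*$-proper for the reweightings of a non-degenerate
  $P$ if and only if
  \begin{enumerate}
  \item[(i)] for some $m$, $n_1(Y) \in \{0, m, n-m, n\}$ almost surely, or
  \item[(ii)] $P$ is quasi-symmetric.
  \end{enumerate}
  In every other case there is a pair $i,j$ such that each $\lambda$ with
  $p_i(\lambda) = p_j(\lambda)$ is a limit of points at which $p_i - p_j$ and
  $\E[\alpha_i(Y) - \alpha_j(Y)]$ have strictly opposite signs.
\end{theorem}
\begin{proof}
  Condition (i) says that $w_A(n_1(y))$ is constant on the mixed support
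  points, so the equivalence is a case of Theorem~\ref{thm:main}. If neither
  condition holds, Lemma~\ref{lem:rigid} shows that some $\alpha_i - \alpha_j$
  is not of the form \eqref{eq:form}. For this pair, the inequality in
  Lemma~\ref{lem:tie} fails in every neighbourhood of every tie.
\end{proof}

A known total falls under (i), and independence under (ii). The sufficiency of
both conditions is close to \citet[Theorems 4--6]{byrne2016}; the substance of
the theorem is that the list is complete.

\begin{example}
  \label{exm:ising}
  Consider the Ising model
  $P(y) \propto \exp( \sum_i \theta_i y_i + \sum_{i<j} J_{ij} y_i y_j )$, with
  $n \ge 4$ and $J$ symmetric. By Proposition~\ref{prop:qs}, it is
  quasi-symmetric exactly when $J_{il} = J_{jl}$ for all distinct $i,j,l$.
  Hence the AUC is proper for all $\theta$ if and only if all the interactions
  are equal. Their common value can have any size and either sign.
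\end{example}

\begin{example}
  \label{exm:weak}
  Let $n = 4$, and let $Y_1, Y_2$ have mean $1/2$ and correlation
  $\varepsilon > 0$. Let $Y_3, Y_4$ be independent of them and of each other,
  with $p_4 = 1/4$. Given $Y_2 = 0$ or $1$, the mean of $w_A(1 + Y_2 + Y_4)$
  is $15/48$ or $13/48$ respectively, so
  \begin{equation*}
    \E[\alpha_1(Y) - \alpha_3(Y)]
    = \tfrac{7}{24} (p_1 - p_3) - \tfrac{1}{96}\varepsilon .
  \end{equation*}
  Whenever $0 < p_1 - p_3 < \varepsilon/28$, every optimal forecast reverses
  this pair. Thus no positive bound on correlation ensures propriety.
\end{example}

\subsection{Propriety for a fixed copula}
\label{sec:copula}

A second way to separate dependence from marginals is to fix a random vector
$V$ with uniform marginals on $(0,1)$ and set $Y_i = \ind\{V_i \le p_i\}$, as
in the multivariate probit model. Say that $V$ is \emph{$k$-exchangeable} if
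all ordered $k$-tuples of distinct coordinates have the same distribution. Let
$\deg w$ be the least degree of a polynomial agreeing with $w$ on
$\{1,\ldots,n-1\}$, so that $\deg w \le n-2$.

\begin{theorem}
  \label{thm:copula}
  Suppose that no two coordinates of $V$ are almost surely equal, and let
  $\Family$ consist of the distributions of $Y$ as $p$ ranges over $[0,1]^n$.
  A rank-sum scoring function is strictly $R^*$-proper for $\Family$ if and
  only if $\sigma_i(y) = b(y) + w(n_1(y))\, y_i$, where $w > 0$ on
  $\{1,\ldots,n-1\}$ and $V$ is $(1 + \deg w)$-exchangeable.
\end{theorem}
\begin{proof}
  Assume \eqref{eq:criterion}. The point masses belong to $\Family$, so
  $\sigma_i(y) = b(y) + \omega(y) y_i$ with $\omega > 0$ at mixed points. Given
  $i \ne j$, choose $t$ so that $p_i = p_j = t$ makes
  $P[Y_i > Y_j] = P[Y_i < Y_j]$ positive. Taking the other $p_l$ in $\{0,1\}$
  shows that $\omega$ is unchanged by exchanging $y_i$ and $y_j$. Hence
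  $\omega = w(n_1)$.

  Put $d = \deg w$. For any score of this form,
  $\sigma_i - \sigma_j = (y_i - y_j) f(y)$, where
  \begin{equation}
    \label{eq:newton}
    f(y) = w\Bigl(1 + \sum_{l \ne i,j} y_l\Bigr)
    = \sum_{S \subseteq I \setminus \{i,j\},\ |S| \le d} c_{|S|}
    \prod_{l \in S} y_l, \qquad c_d \ne 0.
  \end{equation}
  This follows by expanding $w(1+x)$ in the binomial coefficients
  $\binom{x}{m}$.

  Fix $S \subseteq I \setminus \{i,j\}$ of size $d$ and thresholds $t$ and
  $(t_l)_{l \in S}$. For $S' \subseteq S$, take $p_i = p_j = t$, $p_l = t_l$
  on $S'$, and $p_l = 0$ elsewhere. Each choice gives
  $\E[(Y_i - Y_j) f(Y)] = 0$. Summing with signs $(-1)^{|S \setminus S'|}$
  isolates the term $S$ of \eqref{eq:newton}:
  \begin{equation*}
    \E\Bigl[ (\ind\{V_i \le t\} - \ind\{V_j \le t\})
    \prod_{l \in S} \ind\{V_l \le t_l\} \Bigr] = 0 .
  \end{equation*}
  So replacing one index of a $(d+1)$-tuple by an unused index preserves its
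  distribution. As $d + 1 < n$, such replacements connect all ordered tuples.

  Conversely, $(d+1)$-exchangeability applied to each term of
  \eqref{eq:newton} gives
  $\E[\ind\{V_j \le p_j\} f(Y)] = \E[\ind\{V_i \le p_j\} f(Y)]$. For
  $p_i \ge p_j$ we obtain
  \begin{equation*}
    \E[\sigma_i(Y) - \sigma_j(Y)] = \E[\ind\{p_j < V_i \le p_i\} f(Y)],
  \end{equation*}
  and \eqref{eq:criterion} follows because $f > 0$.
\end{proof}

For the AUC, the degree is
\begin{equation}
  \label{eq:degree}
  \deg w_A = 2 \lfloor n/2 \rfloor - 2 .
\end{equation}
To see this, let $q$ be the interpolating polynomial, of degree $d \le n-2$.
Uniqueness gives $q(x) = q(n-x)$, so $d$ is even. The non-zero polynomial
$1 - x(n-x) q(x)$ has $n-1$ roots, so $d \ge n-3$.

Consequently the AUC is proper for every exchangeable copula, including the
Archimedean ones. For a non-singular Gaussian copula with $n \ge 4$, it is
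proper if and only if all the latent correlations are equal.

\subsection{Propriety in Bayesian regression}
\label{sec:regression}

\citet[Theorem 6]{byrne2016} covers conditionally independent models in which
almost all parameter values order the outcomes in the same way. We now
consider a forecaster who is uncertain of the order.

Let $G : \R \to (0,1)$ be continuous and strictly increasing, with
$G(-t) = 1 - G(t)$, as for the logistic and probit links. Given
$\theta = (\theta_0, \theta_1) \in \R \times \R^k$, the outcomes at covariates
$x_1, \ldots, x_n$ are independent, with probabilities
$\eta_\theta(x_i) = G(\theta_0 + \theta_1 \cdot x_i)$.

\begin{theorem}
  \label{thm:regression}
  Let $k \ge 2$, let $\mathcal{X} \subseteq \R^k$ be non-empty and open, and
  let $\theta$ have a Lebesgue density $\nu$. The AUC is $R^*$-proper for the
  predictive distributions, for all $n$ and all
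  $x_1, \ldots, x_n \in \mathcal{X}$, if and only if
  $\nu(\theta) = \nu(-\theta)$ almost everywhere. In that case every marginal
  probability is $1/2$.
\end{theorem}
\begin{proof}
  If $\nu$ is symmetric, the distribution of $Y$ is unchanged by complementing
  all its coordinates. This changes the sign of $\alpha_i - \alpha_j$, so all
  marginals equal $1/2$ and all forecasts have the same expected score.

  Now assume propriety. The continuous function $x \mapsto \E[\eta_\theta(x)]$
  takes equal values at two antipodal points $x, x'$ of a circle in
  $\mathcal{X}$. Put $D(\theta) = \eta_\theta(x) - \eta_\theta(x')$ and
  $\xi_z(\theta) = 2\eta_\theta(z) - 1$, both odd in $\theta$. We claim that
  \begin{equation}
    \label{eq:moments}
    \E[D\, \xi_{z_1} \cdots \xi_{z_{2m}}] = 0
    \quad \text{for all $m \ge 0$ and $z_1, \ldots, z_{2m} \in \mathcal{X}$}.
  \end{equation}
  The case $m = 0$ holds by the choice of $x, x'$. For $m \ge 1$, use the
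  $n = 2m+2$ covariates $x, x', z_1, \ldots, z_{2m}$. The first two outcomes
  are tied, so $\E[(Y_1 - Y_2) f(Y)] = 0$, with $f$ as in \eqref{eq:newton}
  for $w = w_A$. Expand $f$ in products of the variables $2y_l - 1$. Only
  products of even length occur, since $f$ is invariant under complementation,
  and the product of length $2m$ has a non-zero coefficient by
  \eqref{eq:degree}. Conditioning on $\theta$ and applying the induction
  hypothesis to the shorter products proves \eqref{eq:moments}.

  The function $D(\theta)\{\nu(\theta) - \nu(-\theta)\}$ is even, so it
  integrates to zero against products of an odd number of the $\xi_z$. By
  \eqref{eq:moments}, the same holds for an even number. For affinely
  independent $z_0, \ldots, z_k$, the map
  $\theta \mapsto (\xi_{z_0}, \ldots, \xi_{z_k})$ is a homeomorphism onto a
  bounded open set. A finite signed measure on a bounded set is determined by
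  its moments, so $D(\theta)\{\nu(\theta) - \nu(-\theta)\} = 0$ almost
  everywhere. Finally, $D$ vanishes only on the hyperplane
  $\theta_1 \cdot (x - x') = 0$.
\end{proof}

\section{General rank scoring functions}
\label{sec:general}

Average precision, reciprocal rank and normalised discounted cumulative gain
are not in general rank-sum functions, so \eqref{eq:criterion} does not apply
to them. Lemma~\ref{lem:tie} still does.

In this section $s$ is an arbitrary function on total orders. A preorder
receives the average score of the total orders obtained by breaking its ties,
as is automatically the case for rank-sum functions. If $i$ is immediately
above $j$ in the total order $\pi$, and $\pi'$ results from exchanging them,
we call
\begin{equation*}
  \Delta_{\pi,i,j}(y) = s(y,\pi) - s(y,\pi')
\end{equation*}
an \emph{exchange difference}. We say that $s$ is \emph{monotone} if
$\Delta_{\pi,i,j}(y) \ge 0$ whenever $y_i > y_j$.

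\begin{theorem}
  \label{thm:general}
  A monotone scoring function is $R^*$-proper for the reweightings of a
  positive $P$ if and only if every exchange difference has the form
  \begin{equation*}
    \Delta_{\pi,i,j}(y) = (y_i - y_j)\, h_{\pi,i,j}(y_{U_{ij}}).
  \end{equation*}
  It is then strictly $R^*$-proper if no exchange difference is identically
  zero. The displayed form is necessary even without monotonicity.
\end{theorem}
\begin{proof}
  Choose a reweighting whose marginals are strictly ordered as in $\pi$,
  except that $p_i = p_j$. At nearby reweightings, $\pi$ is honest when
  $p_i \ge p_j$ and $\pi'$ is honest when $p_i \le p_j$. Propriety thus
  implies the hypothesis of Lemma~\ref{lem:tie}, which gives the stated form.

  Conversely, monotonicity gives $h_{\pi,i,j} \ge 0$. By \eqref{eq:factor},
  correcting a misordered adjacent pair does not lower the expected score, and
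  raises it unless $h_{\pi,i,j}$ is identically zero. Exchanging a tied
  adjacent pair has no effect. Such moves lead from any total order to any
  honest total order. The conclusion extends to preorders, because a preorder
  is honest exactly when all ways of breaking its ties are.
\end{proof}

The scores used in practice are \emph{anonymous}: listing the indices from the
top as $\pi(1), \ldots, \pi(n)$, they have the form
$s(y,\pi) = \psi(y_{\pi(1)}, \ldots, y_{\pi(n)})$. For these we recover a
dichotomy.

\begin{theorem}
  \label{thm:anonymous}
  A monotone anonymous scoring function is $R^*$-proper for the reweightings
  of a positive $P$ if and only if $P$ is quasi-symmetric or
  \begin{equation}
    \label{eq:linear}
    s(y,\pi) = g(n_1(y)) + \sum_{m=1}^n v_m y_{\pi(m)}
  \end{equation}
  for some function $g$ and constants $v_1 \ge \cdots \ge v_n$.
\end{theorem}
\begin{proof}
  With $x_m = y_{\pi(m)}$, the exchange difference at positions $m, m+1$ is
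  $(x_m - x_{m+1}) h_m$, where $h_m \ge 0$ is a function of the other $n-2$
  entries of $x$. The condition of Theorem~\ref{thm:general} holds if $P$ is
  quasi-symmetric, by Proposition~\ref{prop:qs}. It also holds under
  \eqref{eq:linear}, where $h_m$ is constant.

  If $P$ is not quasi-symmetric, there are distinct $i,j,l$ with
  $l \notin U_{ij}$. Place $i,j$ at positions $m, m+1$ and $l$ at any other
  position. By Theorem~\ref{thm:general}, propriety forces $h_m$ not to depend
  on the entry in that position. Hence each $h_m$ is constant. Choose $v$ with
  $v_m - v_{m+1} = h_m$. Then $\psi(x) - \sum_m v_m x_m$ is invariant under
  adjacent transpositions, and so is a function of $n_1(x)$.
\end{proof}

Scores of the positional type \eqref{eq:linear}, with a general utility in
place of $y$, also arise in \citet{calauzenes2020}, where optimality is
required under all distributions. Here a single positive dependence structure
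that is not quasi-symmetric already forces this form. None of the three scores
named at the start of the section has it. For each of them, therefore, the
probability ranking principle \citep{robertson1977} holds under all
reweightings of a positive $P$ exactly when $P$ is quasi-symmetric.

\section{Bounds on dependence}
\label{sec:bounds}

Although weak dependence does not make the AUC proper, it limits the
\emph{gain from misreporting},
\begin{equation*}
  \Gamma(P) = \max_{\precsim} \E_P[\auc(Y,\precsim)]
  - \min_{\precsim \in R^*(P)} \E_P[\auc(Y,\precsim)].
\end{equation*}

\subsection{Departure from quasi-symmetry}

For positive $P$, write $P_{ij}(y_i,y_j,z)$ for the probability of the outcome
whose other coordinates are $z$, and put
\begin{equation*}
  Q_{ij}(z) = \frac{P_{ij}(1,0,z)}{P_{ij}(0,1,z)},
  \qquad
  H_{ij} = \frac{\max_z Q_{ij}(z)}{\min_z Q_{ij}(z)} .
\end{equation*}
The $H_{ij}$ are unchanged by reweighting, and all equal $1$ exactly when $P$
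is quasi-symmetric. In Example~\ref{exm:ising},
$\log H_{ij} = \sum_{l \ne i,j} |J_{il} - J_{jl}|$.

We use the inequality of \citet{karamata1948}: if random variables satisfy
$0 < a \le X \le Ha$ and $0 < a' \le X' \le Ka'$, then
\begin{equation}
  \label{eq:karamata}
  \E[X]\,\E[X'] \le \tau(H,K)\, \E[XX'],
  \qquad
  \tau(H,K) = \biggl( \frac{1 + \sqrt{HK}}{\sqrt{H} + \sqrt{K}} \biggr)^2 .
\end{equation}
Note that $1 \le \tau(H,K) \le H$.

\begin{theorem}
  \label{thm:asymmetry}
  Let $P$ be positive, and put $\tau_{ij} = \tau(H_{ij},K)$ with
  $K = \lfloor n^2/4 \rfloor/(n-1)$. Then
  \begin{equation*}
    P[Y_i > Y_j] > \tau_{ij} P[Y_i < Y_j]
    \quad \text{implies} \quad
    \E[\alpha_i(Y)] > \E[\alpha_j(Y)],
  \end{equation*}
  and no smaller factor depending only on $n$ and $H_{ij}$ has this property.
  Moreover $\Gamma(P) \le (\tau_* - 1)/(\tau_* + 1)$, where
  $\tau_* = \max_{i \ne j} \tau_{ij}$.
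\end{theorem}
\begin{proof}
  Put $A_{ij} = \E[w_A(n_1(Y))\, \ind\{Y_i > Y_j\}]$, so that
  $\E[\alpha_i(Y) - \alpha_j(Y)] = A_{ij} - A_{ji}$. Let $\E'$ denote
  expectation given $Y_i < Y_j$, and let $f(z) = w_A(1 + n_1(z))$, whose
  extreme values have ratio $K$. By \eqref{eq:karamata},
  \begin{equation}
    \label{eq:ratio}
    \frac{A_{ij}}{A_{ji}} = \frac{\E'[Q_{ij} f]}{\E'[f]}
    \ge \frac{\E'[Q_{ij}]}{\tau_{ij}}
    = \frac{P[Y_i > Y_j]}{\tau_{ij} P[Y_i < Y_j]} .
  \end{equation}
  This proves the implication.

  Equality holds in \eqref{eq:ratio} if the conditional law of $z$ has two
  atoms with weights in the ratio $\sqrt{H_{ij}} : \sqrt{K}$, the first
  minimising $Q_{ij}$ and maximising $f$, and the second doing the opposite.
  Every positive conditional law and positive function $Q_{ij}$ arise from
  some positive $P$. We can thus approach equality, and rescale $Q_{ij}$ so
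  that $A_{ij} = A_{ji}$. This proves sharpness.

  Finally, compare any forecast with an honest one in \eqref{eq:auc}. A pair
  contributes to the gain only if it can be labelled so that $p_i \ge p_j$ and
  $A_{ji} > A_{ij}$. Then \eqref{eq:ratio} gives $A_{ji} \le \tau_* A_{ij}$,
  and the contribution is at most
  \begin{equation*}
    A_{ji} - A_{ij} \le \frac{\tau_* - 1}{\tau_* + 1} (A_{ij} + A_{ji}).
  \end{equation*}
  The sum of $A_{ij}$ over ordered pairs is the probability that $Y$ is mixed,
  which is at most $1$.
\end{proof}

In particular, the AUC is strictly $R^*$-proper for any family of positive
distributions in which each pair satisfies the hypothesis of the implication
in one direction or the other.

\subsection{Correlation}

Suppose that $0 < p_i < 1$ for all $i$, and let $\bar p$ be the average
marginal. Let $L(P)$ be the largest eigenvalue of the correlation matrix of
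$Y$. If all correlations are at most $r$ in absolute value, then
$L(P) \le 1 + (n-1) r$.

\begin{theorem}
  \label{thm:correlation}
  For every such $P$,
  \begin{equation*}
    \Gamma(P) \le \frac{3 L(P)}{n \bar p (1 - \bar p)} .
  \end{equation*}
  Conversely, for even $n$, $L \ge 4$ and $n \bar p (1 - \bar p) \ge 7$, there
  is a $P$ with all marginals equal to $\bar p$, with $L(P) \le L$, and with
  \begin{equation*}
    \Gamma(P) \ge \frac{1}{128}
    \min\Bigl\{ 1, \frac{L}{n \bar p (1 - \bar p)} \Bigr\}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Write $N = n_1(Y)$ and $\mu = n \bar p$. Given a forecast $\precsim$ and an
  honest forecast $\precsim_0$, put
  $d_i = \{\rho_i(\precsim) - \rho_i(\precsim_0)\}/(2n)$ and
  $T = \sum_i d_i Y_i$. Then $|d_i| \le 1$, $\sum_i d_i = 0$ and
  $\E[T] \le 0$. The difference in AUC is $T/N + T/(n-N)$, with $0/0$ read as
  $0$.

  We use the usual expansion for the bias of a ratio estimator
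  \citep[see][Chapter 6]{cochran1977}. Put $\bar d = \E[T]/\mu \in [-1,0]$ and
  $S = T - \bar d N$. Then $\E[S] = 0$, $|S| \le 2N$ and $T/N \le S/N$, and
  \begin{equation*}
    \frac{S}{N} = \frac{S}{\mu} - \frac{S (N - \mu)}{\mu^2}
    + \frac{S}{N}\, \frac{(N - \mu)^2}{\mu^2} .
  \end{equation*}
  Both $\var N$ and $\var S$ are at most $L(P)\mu$, the latter because
  $\sum_i (d_i - \bar d)^2 p_i \le \sum_i d_i^2 p_i \le \mu$. The
  Cauchy--Schwarz inequality gives $\E[T/N] \le 3L(P)/\mu$. Since
  $T = \sum_i (-d_i)(1 - Y_i)$, the same argument gives
  $\E[T/(n-N)] \le 3L(P)/(n - \mu)$. Adding these proves the upper bound.

  For the lower bound, we may assume by complementation that
  $\bar p \le 1/2$. Put $\varepsilon = \min\{1/4, L/(8\mu)\}$, and let
  $u_i = 2/n$ on the first half of $I$ and $u_i = 0$ on the second. With
  probability $\varepsilon$, let $Y$ have a single positive coordinate, drawn
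  from $u$. Otherwise let its coordinates be independent, with means
  $(\bar p - \varepsilon u_i)/(1 - \varepsilon) \in [\bar p - 1/(2n), 2/3]$.
  All marginals then equal $\bar p$.

  In each component, the covariance matrix is dominated by the diagonal matrix
  of the conditional means. By the law of total covariance, the largest
  eigenvalue of the covariance matrix of $Y$ is at most
  \begin{equation*}
    \bar p + \frac{\varepsilon}{1 - \varepsilon} \sum_i (u_i - \bar p)^2
    \le \bar p (1 + 2 \varepsilon \mu).
  \end{equation*}
  Hence $L(P) \le 2 + 4 \varepsilon \mu \le L$.

  Take $i$ in the first half and $j$ in the second, and let $W$ be the sum of
  the other coordinates in the independent component. Then $\E[W] \ge 5$ and
  $\E[n-2-W] \ge 4$. Any sum $B$ of independent binary variables satisfies
  $\E[1/(1+B)] = \int_0^1 \E[(1-t)^B]\, dt \le 1/\E[B]$, so
  \begin{equation*}
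    n\, \E[w_A(1+W)] = \E\Bigl[ \frac{1}{1+W} + \frac{1}{n-1-W} \Bigr]
    \le \frac12 .
  \end{equation*}
  It follows that
  \begin{equation*}
    \E[\alpha_i(Y) - \alpha_j(Y)]
    = \frac{2\varepsilon}{n} \Bigl( \frac{1}{n-1} - \E[w_A(1+W)] \Bigr)
    \ge \frac{\varepsilon}{n^2}.
  \end{equation*}
  By \eqref{eq:auc}, ranking the first half above the second gains at least
  $\varepsilon/8$ over the honest forecast that ties everything. Since
  $\mu \le 2 n \bar p (1 - \bar p)$, this gives the stated bound.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For positive distributions with fixed odds ratios, and for a fixed copula, the
propriety of the AUC is decided by the symmetry of the dependence and not by
its strength. Weak dependence still limits the incentive to misreport: at a
fixed prevalence, correlations of size at most $r$ allow a gain of order at
most $r + 1/n$. We have not tried to optimise the constants in
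Theorem~\ref{thm:correlation}.

Non-degeneracy cannot be dropped from Theorem~\ref{thm:main}. For nested
outcomes $Y_1 \ge \cdots \ge Y_n$, the AUC is proper under every reweighting,
although in general neither alternative holds. Lemma~\ref{lem:tie} still
applies to each pair that can be ordered both ways, but we do not have a
global description of the structures that result.

Two further questions remain. The results of section~\ref{sec:general} assume
full support, so they do not cover average precision when the number of
positive outcomes is known. Also, the proof of Theorem~\ref{thm:regression}
gives no bound on the number of outcomes needed to expose the failure, and it
would be interesting to know whether four always suffice.

\end{document}
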